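# Accelerating Policy Gradient Methods with Safe Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient method that runs on a real system should improve the policy at every update. Pirotta, Restelli and Bascetta obtained this guarantee for Gaussian policies by maximizing a quadratic lower bound on the improvement. Their step size and its later refinements lead to $O(\epsilon^{-2})$ updates for reaching gradient norm $\epsilon$. In this paper we determine the best constant in the quadratic bound, and we prove that no safe step size computed from the current parameters and gradient can improve the exponent. We then show that past gradients remove this barrier while preserving the guarantee at every single update. A scalar step size needs $O(\epsilon^{-7/4})$ updates, and a matrix step size needs $O(\epsilon^{-3/2})$. Both rules observe only the gradients of the policies they deploy, and neither bound depends on the number of parameters. The second rate is below the lower bounds for gradient-based optimization of general smooth functions.

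## 1 Introduction

Policy gradient methods learn by executing their own iterates, so every poor iterate has a cost. This motivates updates with guaranteed improvement, in the tradition of conservative policy iteration [2]. For Gaussian policies, Pirotta, Restelli and Bascetta [1] gave a step size $\alpha$ that improves the performance $J$ by at least $\frac12\alpha\|\nabla J\|^2$.

Later work introduced diagonal step-size matrices [3] and wider policy classes [4]. Yuan, Gower and Lazaric [5] reduced the dependence of the smoothness constant on the discount factor to $(1-\gamma)^{-2}$, and a constant of this form is still in use [6]. With exact gradients, these step sizes all give $O(\epsilon^{-2})$ updates.

Faster rates are known in nonconvex optimization. Up to logarithms, momentum achieves $\epsilon^{-7/4}$ with a Lipschitz Hessian and $\epsilon^{-5/3}$ with Lipschitz third derivatives [7]. These exponents are optimal for deterministic, dimension-free, gradient-based methods [8], and Lipschitz derivatives of higher order cannot bring the exponent below $8/5$ [9]. He and Jiang [10] and Liu, Zeng and Zhang [11] recently reached the exponent $7/4$ by choosing only the step size. They measure progress over blocks of steps and, to our knowledge, do not guarantee that each step is an improvement. The exponent $3/2$ is available with Hessians [12, 13], or at the price of a factor $\sqrt m$ for $m$ parameters [14].

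Here we obtain fast rates together with the per-update guarantee of [1]. Section 3 gives two rules under a smoothness assumption. The first keeps the update of [1] and shows that the exponent $7/4$ is compatible with improvement at every step. The second uses a matrix step size and attains $3/2$. Section 4 verifies the assumption for Gaussian policies in every MDP with bounded rewards and features, and states the main result, Theorem 4.3. Section 5 treats estimated gradients. All proofs are in the supplementary material.

## 2 Preliminaries

We consider a Markov decision process (MDP) with a measurable state space, real actions, arbitrary transition kernel and initial distribution, reward function with values in $[0,R]$, and discount factor $\gamma\in[0,1)$. Any clipping of actions is regarded as part of the environment. A policy with parameters $\theta\in\mathbb R^m$ generates states $s_t$, actions $a_t$ and rewards $r_t$ for $t\ge1$. Its performance is
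$$J(\theta)=\sum_{t\ge1}\gamma^{t-1}J_t(\theta),\qquad J_t(\theta)=\mathbb E_\theta[r_t].$$

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. For a symmetric matrix $B$, the matrix $B_+$ is obtained by setting its negative eigenvalues to zero.

We call an update from $\theta$ to $\theta'$ **safe** if
$$J(\theta')-J(\theta)\ \ge\ \tfrac12\nabla J(\theta)^{\mathsf T}(\theta'-\theta)\ >\ 0. \tag{1}$$
For $\theta'=\theta+\alpha\nabla J(\theta)$ this is the guarantee of Corollary 4.4 in [1]. A general safe displacement $d$ can be written as $\Lambda g$, with $g=\nabla J(\theta)$ and the positive definite step-size matrix $\Lambda=dd^{\mathsf T}/(g^{\mathsf T}d)+I-gg^{\mathsf T}/\|g\|^2$.

A rule observes the gradient only at its current parameters. Every change of parameters counts as an update.

## 3 Policy Gradient Formulation

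We work in rescaled units. The numbers below are those that Gaussian policies will provide.

**Assumption 3.1.** There are $L,\Gamma>0$ such that $f(x)=(L/\Gamma^2)\,J(\Gamma x/L)$ and $A(x)=-\nabla^2f(x)$ satisfy, for all $x,x'$,
$$0\le f(x)\le2.1,\qquad \|A(x)\|\le1,\qquad \|A(x)\|_*\le2.1,\qquad \|A(x)-A(x')\|_*\le7\|x-x'\|.$$

Rescaling preserves safety. We have $\nabla f=\nabla J/\Gamma$, and a step size $h$ for $f$ is a step size $\alpha=h/L$ for $J$. Fix $0<\epsilon\le\Gamma$ and let $\eta=\epsilon/\Gamma$. Both rules stop at the first point where $\|\nabla f\|\le\eta$.

### 3.1 Scalar step size

For $c\ge1$ let $c^\pm=2c\pm2\sqrt{c^2-c}$. Define finite sequences, called *words*, by concatenation:
$$W_0(c)=(c),\qquad W_{j+1}(c)=W_j(c^-)\,W_j(c^+).$$
These are Chebyshev steps in the order of Lebedev and Finogenov [15], reversed as proposed by Agarwal, Goel and Zhang [16]. Our schedule is
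$$(h_0,h_1,\dots)=W_0(1)\,W_1(1)\,W_2(1)\cdots\approx(1,\ 2,\ 2,\ 1.17,\ 6.83,\ 1.17,\ 6.83,\dots).$$
Let $T_k=\sum_{i<k}h_i$ and $P_k(\lambda)=\prod_{i<k}(1-h_i\lambda)$.

**Lemma 3.2.** *For $k\ge1$ and $\lambda\in[0,1]$,*
$$|P_k(\lambda)|\le1,\qquad h_k\lambda|P_k(\lambda)|\le\tfrac12,\qquad 1\le h_k\le2T_k,\qquad T_k\ge k^2/12.$$

The second inequality says that the directions in which a long step would overshoot have already been damped. We run the schedule in epochs whose length, as in [11], depends on the initial gradient norm.

**Rule 1.** An epoch starts at the current point $x_0$. Write $g_k=\nabla f(x_k)$, $G=\|g_0\|$ and $\bar T=1/(120\sqrt G)$. The steps are $x_{k+1}=x_k+h_kg_k$. Step $0$ is always taken. Step $k\ge1$ is taken if
$$T_{k+1}\le\bar T\qquad\text{and}\qquad \tfrac34G\le\|g_k\|\le2G.$$
Otherwise a new epoch starts at $x_k$.

Along the directions in which $f$ is locally concave, the gradients behave as they would for a quadratic function.

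**Lemma 3.3.** *Suppose an epoch takes step $k\ge0$ and $T_{k+1}\le\bar T$. Let $A=A(x_k)$, and let $\Pi$ project onto its eigenspaces with nonnegative eigenvalues. Then*
$$\|\Pi(g_k-P_k(A)g_0)\|\le0.08\,G,\qquad \|\Pi((I-h_kA)g_k-P_{k+1}(A)g_0)\|\le0.08\,G.$$

Together, the two lemmas bound the curvature met by each individual step.

**Theorem 3.4.** *Under Assumption 3.1, every update of Rule 1 is safe, and the rule stops within $\min\{4.2\,\eta^{-2},\ 22000\,\eta^{-7/4}\}$ updates.*

### 3.2 Matrix step size

The analysis of Rule 1 uses only operator norms. The nuclear-norm bound says more: the Hessian cannot change much in many directions at once. We can therefore maintain an estimate $B$ of $A(x)$ with few measurements, each made through safe updates.

Let $\ell=\sqrt\eta/10$ and $\tau=\ell^3/100$. To **probe** a unit vector $u$, let $n$ be the current normalized gradient and make the two updates $d_1=\tau n$ and $d_2=\tau(n+u/2)$. Let $q_i$ be the gradient before update $i$ minus the gradient after it. The probe returns $\hat a(u)=2(q_2-q_1)/\tau$, an estimate of $A(x)u$.

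**Rule 2.** Start with $B=0$ and repeat the following round, where $g$ is the gradient at the start of the round.

1. Let $d=(B_++\mu I)^{-1}g$, with the smallest $\mu\ge20\ell$ for which $\|d\|\le\ell$.
2. Probe $u=d/\|d\|$ and let $e=\hat a(u)-Bu$.
3. If $\|e\|\le10\ell$, *accept*: add $d$ to the current point.
4. Otherwise *reject*. Probe a unit vector $w\perp u$ with $e\in\operatorname{span}(u,w)$, and let $U=[u,\ w]$ and $C=[e,\ \hat a(w)-Bw]$. If $e$ is parallel to $u$, omit $w$ and the second columns. Set
$$B\leftarrow B+CU^{\mathsf T}+UC^{\mathsf T}-\tfrac12U(U^{\mathsf T}C+C^{\mathsf T}U)U^{\mathsf T}.$$

Requiring accuracy only along the step follows adaptive cubic regularization [17], and the correction is a block form of Powell's symmetric update [18]. Hessians are learned along the trajectory in [19], with dimension-dependent bounds, and a small nuclear norm is exploited in [20]. Our analysis uses the nuclear norm of the estimation error as a potential.

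**Lemma 3.5.** *Every update of Rule 2 is safe. A rejecting round decreases $\|A(x)-B\|_*$ by at least $9\ell$, and an accepting round increases it by at most $8\ell$. An accepted step $d$ increases $f$ by at least $9.5\,\ell\|d\|^2$.*

**Theorem 3.6.** *Under Assumption 3.1, Rule 2 stops within $32000\,\eta^{-3/2}$ updates, probes included.*

## 4 The Gaussian Policy Model

Let the policy be $\mathcal N(\theta^{\mathsf T}\phi(s),\sigma^2)$, with $\|\phi(s)\|\le M$ for all $s$. Write $\|u\|_\phi=\sup_s|u^{\mathsf T}\phi(s)|$ and set
$$c_0=\sqrt{\frac{2}{\pi e}}\approx0.484,\qquad L=\frac{c_0RM^2}{\sigma^2(1-\gamma)^2},\qquad \Gamma=\frac{c_0RM}{\sigma(1-\gamma)^{3/2}}.$$

**Lemma 4.1.** *Assumption 3.1 holds with these $L$ and $\Gamma$. Moreover, for all $\theta$ and $u$,*
$$|u^{\mathsf T}\nabla^2J(\theta)u|\le\frac{c_0R\|u\|_\phi^2}{\sigma^2(1-\gamma)^2}.$$

A first consequence is the sharp form of the quadratic bound.

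**Theorem 4.2.** *For $\theta'=\theta+\alpha\nabla J(\theta)$,*
$$J(\theta')-J(\theta)\ge\alpha\|\nabla J(\theta)\|^2-\frac{\alpha^2}{\sqrt{2\pi e}}\cdot\frac{R\|\nabla J(\theta)\|_\phi^2}{\sigma^2(1-\gamma)^2}.$$
*For every $R,\gamma,\sigma,M$, the constant $1/\sqrt{2\pi e}$ is the smallest one valid for all MDPs.*

If $|\phi_i|\le M_\phi$ as in [1], then $\|u\|_\phi\le M_\phi\|u\|_1$. The theorem thus replaces the factor $\frac{|\mathcal A|}{\sqrt{2\pi}\sigma}+\frac{\gamma}{2(1-\gamma)}$ of Corollary 5.1 in [1], where $|\mathcal A|$ is the volume of the action space, by $0.242$. The corresponding factor in [5] is $1/2$ after centering the rewards.

Since the constant is sharp, a larger gain has to come from additional information. The main result shows that past gradients provide it.

**Theorem 4.3.** *For Gaussian policies and $0<\epsilon\le\Gamma$, the number of updates needed to reach $\|\nabla J\|\le\epsilon$ is bounded as follows.*

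1. *Consider a rule that chooses $\alpha\ge0$ as a function of $\theta$, $\nabla J(\theta)$ and $R,\gamma,\sigma,M,\epsilon$, and never decreases $J$ in any MDP with these constants. If $\epsilon\le\Gamma\sqrt{1-\gamma}/24$, it needs at least $(\Gamma/\epsilon)^2/14$ updates on some MDP with $m=1$.*
2. *In every MDP and from every initial policy, Rule 1 needs at most $22000\,(\Gamma/\epsilon)^{7/4}$ updates. Each has the form $\theta'=\theta+\alpha\nabla J(\theta)$ with $\alpha\ge1/L$, and improves $J$ by at least $\frac12\alpha\|\nabla J(\theta)\|^2$.*
3. *In every MDP and from every initial policy, Rule 2 needs at most $32000\,(\Gamma/\epsilon)^{3/2}$ updates, and each satisfies (1).*

## 5 Approximate Framework

The long steps of Rule 1 tolerate gradient errors. We use the policy gradient theorem estimator considered in [1], without a baseline. Thus $\widehat\nabla J$ is the average, over $N$ fresh trajectories of length $H$, of
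$$\sum_{t\le H}\gamma^{t-1}r_t\sum_{i\le t}\nabla_\theta\log\pi(a_i|s_i,\theta).$$

**Theorem 5.1.** *For Gaussian policies, let $K=\lfloor44000\,\eta^{-7/4}\rfloor$, $\gamma^{H/2}\le\eta^2/17$ and $N\ge300(K+1)/(\delta\eta^4)$. Run Rule 1, including its stopping test, with one estimate per iterate in place of the gradient. With probability at least $1-\delta$, every update improves $J$ by at least $\frac14\alpha\|\widehat\nabla J\|^2$, and the rule stops within $K$ updates at a policy with $\|\nabla J\|\le\frac54\epsilon$.*

## 6 Discussion

The table compares bounds that use only exact gradients and do not depend on $m$.

| Method | Update | Improvement guaranteed at each update | Updates |
|---|---|---|---|
| [1, 4, 5] | scalar step size | yes | $O(\epsilon^{-2})$ |
| [10] | scalar step size | not known | $O(\epsilon^{-7/4})$ |
| [7] | momentum | no | $\widetilde O(\epsilon^{-5/3})$ |
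| Rule 1 | scalar step size | yes | $O(\epsilon^{-7/4})$ |
| Rule 2 | matrix step size | yes | $O(\epsilon^{-3/2})$ |

The last row does not contradict [8, 9], whose function classes have no nuclear-norm constraint.

Our numerical constants are large, so the new rates improve on the old bounds only for very small $\epsilon/\Gamma$. We have not tested the rules experimentally. Theorem 5.1 reduces the number of deployed policies, but it uses more trajectories than the $\widetilde O(\epsilon^{-4})$ of [5]. Whether $7/4$ and $3/2$ are the best exponents for safe updates of Gaussian policies remains open.

## References

[1] M. Pirotta, M. Restelli, L. Bascetta. Adaptive step-size for policy gradient methods. NIPS, 2013.

[2] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[3] M. Papini, M. Pirotta, M. Restelli. Adaptive batch size for safe policy gradients. NIPS, 2017.

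[4] M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. Machine Learning, 2022.

[5] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[6] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[8] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II. Mathematical Programming, 2021.

[10] C. He, X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917.

[11] Y. Liu, Z. Zeng, J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931.

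[12] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Mathematical Programming, 2006.

[13] M. Maniyar, A. Mondal, Prashanth L.A., S. Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. arXiv:2304.10951.

[14] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[15] V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys., 1971.

[16] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[17] C. Cartis, N. Gould, P. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Part II. Mathematical Programming, 2011.

[18] M. Powell. A new algorithm for unconstrained optimization. In Nonlinear Programming, 1970.

[19] R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. STOC, 2025.

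[20] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[21] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

---

# Supplementary Material

## A Policy Gradient Formulation

Assumption 3.1 and Taylor's theorem give
$$\|\nabla f(x+d)-\nabla f(x)+A(x)d\|\le\tfrac72\|d\|^2, \tag{2}$$
$$f(x+d)-f(x)\ge d^{\mathsf T}\nabla f(x)-\tfrac12d^{\mathsf T}A(x)d-\tfrac76\|d\|^3, \tag{3}$$
$$f(x+d)-f(x)\ge d^{\mathsf T}\nabla f(x)-\tfrac12\|d\|^2. \tag{4}$$

### Proof of Lemma 3.2

We have $c^-+c^+=c^-c^+=4c$. Hence $1<c^-\le2\le c^+\le4c$ and $c^-(c^+-1)=c^+$.

Define $y_0(\lambda)=\lambda$ and $y_{j+1}=4y_j(1-y_j)$. Then $y_j\le1$ on $[-1,1]$ and $0\le y_j\le1$ on $[0,1]$. Since $(1-c^-y)(1-c^+y)=1-4cy(1-y)$, induction on $j$ gives three facts.

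- The product of $1-h\lambda$ over the entries $h$ of $W_j(c)$ equals $1-cy_j(\lambda)$.
- The entries are at least $1$ and sum to $4^jc$. Without the last entry, they sum to at most $2\sum_{i<j}4^i\le4^j$.
- Every proper prefix of $W_j(c)$ is a concatenation of words $W_i(c')$ with $c'\le2$.

Call a word with $c'\le2$ *contractive*. Its polynomial has modulus at most $1$ on $[0,1]$. Every prefix of the schedule is a concatenation of contractive words, so $|P_k|\le1$.

Let index $k$ fall in $W_j(1)$, with $j\ge1$. This word is $W_{j-1}(2)W_{j-1}(2)$, so $h_k\le4^j/2$. On $[0,1]$,
$$4^j\lambda|P_k(\lambda)|\le4^j\lambda\prod_{i<j}(1-y_i(\lambda))=y_j(\lambda)\le1,$$
which gives the second claim. The remaining claims follow from $T_k\ge(4^j-1)/3$ and $k\le2(2^j-1)$. ∎

### Proof of Lemma 3.3

Let $\kappa=14G$, so that $\kappa\bar T^2\le10^{-3}$. Put $z_i=g_i/(2G)$ and $A_i=A(x_i)$. For $i\le k$, Rule 1, Assumption 3.1 and (2) give
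$$\|z_i\|\le1,\qquad \|A_{i+1}-A_i\|\le\kappa h_i,\qquad \|z_{i+1}-(I-h_iA_i)z_i\|\le\kappa h_i^2. \tag{5}$$
The last inequality holds with a factor of two to spare.

*Step 1: changing the Hessian.* Let $\chi_j=1/(2-y_j)$, which takes values in $(0,1]$ on $[-1,1]$. We show that symmetric matrices $A,A'$ of norm at most $1$ satisfy
$$\|\chi_j(A)-\chi_j(A')\|\le4^j\|A-A'\|. \tag{6}$$

Write $Y_j=y_j(A)$, $X_j=I-2Y_j$ and $D_j=Y_j-Y_j'$, with primes referring to $A'$. Since $Y_{j+1}=I-X_j^2$,
$$D_{j+1}=2(X_jD_j+D_jX_j').$$
For $y\le1$, the function $\omega(y)=\max(1,1-y)$ satisfies
$$\max(1,|1-2y|)\,\omega(y)\le\omega(4y(1-y)).$$
Both sides equal $1$ on $[0,1]$, and at $y=-t<0$ the inequality reads $(1+2t)(1+t)\le(1+2t)^2$.

It follows that $\|\omega(Y_j)^{-1}D_j\,\omega(Y_j')^{-1}\|$ grows by a factor of at most $4$ from $j$ to $j+1$. It is therefore at most $4^j\|A-A'\|$. Now (6) follows from $\chi_j(A)-\chi_j(A')=\chi_j(A)D_j\chi_j(A')$ and $\omega(y)\le2-y$.

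*Step 2: one word.* Suppose $(h_p,\dots,h_q)=W_j(c)$ with $q\le k$. We claim that
$$\big\|\chi_j(A_q)\big[(I-h_qA_q)z_q-(I-cy_j(A_q))z_p\big]\big\|\le16^{j+1}c\kappa. \tag{7}$$
If also $q<k$ and $c\le2$, we claim that for every symmetric $A$ of norm at most $1$,
$$\big\|\chi_j(A)\big[z_{q+1}-(I-cy_j(A))z_p\big]\big\|\le18\cdot16^jc\kappa+2\cdot4^jc\,\|A-A_q\|. \tag{8}$$

First, (7) implies (8). For $A=A_q$, use (5) and $h_q^2\le16^jc^2\le2\cdot16^jc$. For general $A$, the vector in (8) equals
$$\chi_j(A)\big[z_{q+1}+(2c-1)z_p\big]-cz_p.$$
The bracket has norm at most $2c$, so (6) gives the remaining term.

We prove (7) by induction on $j$. For $j=0$ its left side vanishes. For the word $W_{j+1}(c)$, let the first half end at index $l$ and put $Y=y_j(A_q)$. The bracket in (7) splits as
$$\big[(I-h_qA_q)z_q-(I-c^+Y)z_{l+1}\big]+(I-c^+Y)\big[z_{l+1}-(I-c^-Y)z_p\big].$$
After multiplication by $\chi_j(A_q)$, the first bracket has norm at most $16\cdot16^jc^+\kappa$ by (7). For the second bracket, note that
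$$\|A_q-A_l\|\le\kappa(h_l+\dots+h_{q-1})\le3\cdot4^j\kappa.$$
After the same multiplication, it therefore has norm at most $24\cdot16^jc^-\kappa$ by (8).

The ratio $\chi_{j+1}/\chi_j$ equals $\psi(y_j)$, where $\psi(y)=(2-y)/(2-4y+4y^2)$. For $y\le1$,
$$0<\psi(y)\le\tfrac85,\qquad |1-c^+y|\,\psi(y)\le\tfrac85(c^+-1).$$
The first bound holds because $32y^2-27y+6>0$. It implies the second on $[0,1]$. At $y=-t<0$, use $1+c^+t\le(c^+-1)(1+2t)$ and $(1+2t)\psi(-t)\le5/4$.

The left side of (7) at level $j+1$ is thus at most
$$\tfrac85\big(16c^++24c^-(c^+-1)\big)16^j\kappa=64c^+16^j\kappa\le16^{j+2}c\kappa,$$
which completes the induction.

*Step 3: a prefix.* Take $A=A_k$ and cut $(h_0,\dots,h_{k-1})$ into contractive words. For a word with sum $t=4^jc$, the right side of (8) is at most $20\kappa t\bar T$. Since $\|\Pi\chi_j(A)^{-1}\|\le2$,
$$\|\Pi[z_{q+1}-(I-cy_j(A))z_p]\|\le40\kappa t\bar T.$$
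The polynomials of the later words do not enlarge this error on the range of $\Pi$. Summing over the words gives $\|\Pi(z_k-P_k(A)z_0)\|\le40\kappa\bar T^2\le0.04$, which is the first claim.

For the second claim, cut $(h_0,\dots,h_k)$ into contractive words and use (7) for the last one. ∎

### Proof of Theorem 3.4

*Safety.* Step $0$ is safe by (4). For $k\ge1$, subtract the two vectors in Lemma 3.3 and apply Lemma 3.2:
$$\|h_kA\Pi g_k\|\le\tfrac12G+0.16\,G\le0.88\|g_k\|.$$
Negative eigenvalues only decrease $g_k^{\mathsf T}Ag_k$, so $h_kg_k^{\mathsf T}Ag_k\le0.88\|g_k\|^2$. By (3),
$$f(x_{k+1})-f(x_k)\ge h_k\|g_k\|^2\big(1-0.44-\kappa h_k^2/6\big)\ge\tfrac12h_k\|g_k\|^2.$$
Each update gains at least $\eta^2/2$, which gives the bound $4.2\,\eta^{-2}$.

*Order of the epochs.* Consider an epoch that is followed by another after $n$ steps. Call it *full* if $T_{n+1}>\bar T$. Otherwise call it *rising* if $\|g_n\|>2G$, and *falling* if $\|g_n\|<\frac34G$.

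We show that a rising epoch is never immediately followed by a falling one. Let $G'=\|g_n\|>2G$, and take $A$ and $\Pi$ from Lemma 3.3 with $k=n-1$. That lemma and (5) give $\|\Pi g_n\|\le1.1G\le0.55G'$. Hence $\|(I-\Pi)g_n\|\ge0.83G'$.

Suppose the next epoch is not full, and mark its quantities with primes. Since $\kappa\bar T$ increases with $G$, its matrices $A_i'$ lie within $2\kappa'\bar T'$ of $A$. By (5),
$$\|g'_{i+1}-(I-h_iA)g_i'\|\le6\kappa'\bar T'h_iG'.$$
These errors sum to at most $0.006G'$. The matrices $I-h_iA$ commute with $\Pi$ and do not shrink vectors in the range of $I-\Pi$. The epoch therefore ends with gradient norm at least $0.82G'$, so it is not falling.

*Counting.* Consider any finite initial part of the run. Every epoch in it has $G>\eta$. By Lemma 3.2, a full epoch has $T_n\ge T_{n+1}/3>\bar T/3$, so it gains at least
$$\tfrac12\cdot\tfrac{\bar T}{3}\cdot\tfrac9{16}G^2\ge\eta^{3/2}/1280.$$
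There are thus at most $2688\,\eta^{-3/2}$ full epochs.

An epoch with $T_n\le\bar T$ has length $n\le\sqrt{12\bar T}\le G^{-1/4}/3$. This covers all rising and falling epochs, and every epoch with more than one step.

Cut the run after each full epoch. Each piece consists of falling epochs, then rising epochs, then one further epoch. The values of $G$ change geometrically within each of the first two groups. A piece therefore has at most
$$\eta^{-1/4}\left(\frac{1/3}{1-(3/4)^{1/4}}+\frac{1/3}{1-2^{-1/4}}+1\right)\le8\eta^{-1/4}$$
updates. The total is at most $8\eta^{-1/4}(2688\,\eta^{-3/2}+1)\le22000\,\eta^{-7/4}$. ∎

### Proof of Lemma 3.5

We have $\eta=100\ell^2$, $\ell\le0.1$, $\tau\le10^{-4}\ell$ and $\tau\le\eta/8$. Let the round start at $x$, and write $A=A(x)$ and $E=A-B$.

*Probes.* The inner product of $d_1$ with the current gradient exceeds $\tau\eta\ge\|d_1\|^2$. This update changes the gradient by at most $\tau$. The inner product for $d_2$ is therefore at least
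$$\tau\eta/2-1.5\tau^2\ge2.25\tau^2\ge\|d_2\|^2.$$
Both updates are safe by (4).

A probe travels at most $2.5\tau$. During the probes of a round, the negative Hessian thus stays within $35\tau$ of $A$ in nuclear norm. Since $d_2-d_1=\tau u/2$,
$$\|\hat a(u)-Au\|\le\nu:=175\tau,$$
and the same holds for $w$.

*Rejection.* Let $\Pi=UU^{\mathsf T}$ and write $C=EU+\Xi$. The columns of $\Xi$ have norm at most $\nu$, so $\|\Xi\|_*\le2\nu$. After the correction, $A-B$ equals $(I-\Pi)E(I-\Pi)$ plus a matrix of nuclear norm at most $3\|\Xi\|_*\le6\nu$.

With the orthogonal matrix $O=2\Pi-I$,
$$\|\Pi E\Pi\|_*+\|(I-\Pi)E(I-\Pi)\|_*=\big\|\tfrac12(E+OEO)\big\|_*\le\|E\|_*.$$
Since $\Pi u=u$ and $\Pi e=e$, we also have $\|\Pi E\Pi\|_*\ge\|\Pi Eu\|\ge\|e\|-\nu$. Including the movement caused by the probes, the potential decreases by at least $10\ell-7\nu-35\tau\ge9\ell$.

*Acceptance.* The matrix $B$ is unchanged, so the potential increases by at most $7(\ell+2.5\tau)\le8\ell$.

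Let $g'$ and $A'$ be the gradient and negative Hessian after the probe. Then
$$\|(A'-B)d\|\le11\ell\|d\|,\qquad \|g'-g\|\le\ell\|d\|. \tag{9}$$
The first bound follows from the acceptance test. Since $\|g'-g\|\le2.5\tau$, the second follows once $\|d\|\ge\ell^2$. This is clear if $\|d\|=\ell$. Otherwise $\mu=20\ell$, and
$$100\ell^2<\|g\|\le\|Bd\|+20\ell\|d\|\le(1+31\ell)\|d\|\le4.1\|d\|.$$

From (9) and $g=(B_++\mu I)d$ we obtain
$$d^{\mathsf T}g'\ \ge\ d^{\mathsf T}B_+d+19\ell\|d\|^2\ \ge\ d^{\mathsf T}A'd+\tfrac73\|d\|^3.$$
By (3), the gain is at least $\frac12d^{\mathsf T}g'\ge9.5\,\ell\|d\|^2>0$. ∎

### Proof of Theorem 3.6

Call an accepting round *long* if $\|d\|=\ell$, and *short* otherwise. We first show that two short rounds cannot be consecutive.

After a short round, (2) and (9) show that the new gradient $g''$ lies within $15.5\,\ell^2$ of
$$g-Bd=20\ell\,d+(B_+-B)d.$$
The last term belongs to the kernel of $B_+$. The component of $g''$ in the range of $B_+$ therefore has norm at most $36\ell^2$.

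If the rule continues, then $\|g''\|>100\ell^2$, so the component in the kernel has norm above $64\ell^2$. Hence $\|(B_++20\ell I)^{-1}g''\|>\ell$. As $B$ is unchanged, the next round is not short.

Let $n_L,n_S,n_R$ count the completed long, short and rejecting rounds up to any time. The observation above and Lemma 3.5 give
$$n_S\le n_L+n_R+1,\qquad n_L\le\frac{2.1}{9.5\,\ell^3},\qquad 9\ell\,n_R\le2.1+8\ell(n_L+n_S).$$
The last inequality holds because the potential is nonnegative and starts at no more than $2.1$.

It follows that $n_R\le2.1/\ell+16n_L+8$. Including one unfinished round, the number of rounds is at most
$$34n_L+4.2/\ell+18\le8\ell^{-3}.$$
Each round has at most four updates, and $32\ell^{-3}=32000\,\eta^{-3/2}$. ∎

## B The Gaussian Policy Model

### Proof of Lemma 4.1

Fix $\theta$ and $t$. Let $b_i=\phi(s_i)/\sigma$ and $\xi_i=(a_i-\theta^{\mathsf T}\phi(s_i))/\sigma$. Conditionally on the history up to $s_i$, the variable $\xi_i$ is standard normal. Put
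$$S=\sum_{i\le t}\xi_ib_i,\qquad V=\sum_{i\le t}b_ib_i^{\mathsf T},\qquad v=tM^2/\sigma^2.$$
The likelihood ratio of the first $t$ steps under $\theta+u$ and $\theta$ is $\varrho(u)=\exp(u^{\mathsf T}S-\frac12u^{\mathsf T}Vu)$. Thus $\mathbb E\varrho(u)=1$ and $J_t(\theta+u)=\mathbb E[r_t\varrho(u)]$. Since $\|S\|\le(M/\sigma)\sum_i|\xi_i|$, we may differentiate under the expectation.

*Directional bound.* Let $\beta=\sqrt t\,\|u\|_\phi/\sigma$, which we may assume positive. We add independent noise to make the variance deterministic, a device related to adaptive composition in Gaussian differential privacy [21]. With an independent standard normal $Z'$, let
$$Z=\Big(u^{\mathsf T}S+\sqrt{\beta^2-u^{\mathsf T}Vu}\;Z'\Big)\Big/\beta.$$
For every real $\lambda$, integrating out $Z'$ gives
$$\mathbb E\big[e^{\lambda\beta Z-\lambda^2\beta^2/2}\,\big|\,\text{trajectory}\big]=\varrho(\lambda u).$$
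Taking expectations shows that $Z$ is standard normal. Multiplying by $r_t$, taking expectations and differentiating twice at $\lambda=0$ gives
$$u^{\mathsf T}\nabla^2J_t\,u=\beta^2\,\mathbb E[r_t(Z^2-1)].$$
Now $0\le r_t\le R$ and $\mathbb E(Z^2-1)_+=\mathbb E(1-Z^2)_+=c_0$. Therefore $|u^{\mathsf T}\nabla^2J_t\,u|\le c_0Rt\|u\|_\phi^2/\sigma^2$.

*Nuclear-norm bounds.* We have $\operatorname{tr}V\le v$, $\mathbb E\|S\|^2\le v$ and $\mathbb E\|S\|^4\le3v^2$. The last bound follows by induction from
$$\mathbb E_\xi\|S+\xi b\|^4\le\|S\|^4+6\|S\|^2\|b\|^2+3\|b\|^4.$$
In particular, $\|\nabla J_t\|\le R\sqrt v$.

At $0$, the Hessian of $\varrho$ is $SS^{\mathsf T}-V$, whose expected nuclear norm is at most $2v$. The derivative of this Hessian along a unit vector $u$ is
$$(u^{\mathsf T}S)(SS^{\mathsf T}-V)-VuS^{\mathsf T}-Su^{\mathsf T}V.$$
By Cauchy–Schwarz, its expected nuclear norm is at most $(\sqrt3+1+2)v^{3/2}$.

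Derivatives of $\varrho$ have mean zero, so we may replace $r_t$ by $r_t-R/2$. This gives
$$\|\nabla^2J_t\|_*\le Rv,\qquad \|\partial_u\nabla^2J_t\|_*\le\tfrac12(3+\sqrt3)Rv^{3/2}.$$

*Summation.* These bounds are uniform in $\theta$, so the series for $J$ can be differentiated term by term. We have $\sum_t\gamma^{t-1}t=(1-\gamma)^{-2}$ and, by Cauchy–Schwarz, $\sum_t\gamma^{t-1}t^{3/2}\le\sqrt2(1-\gamma)^{-5/2}$.

This proves the directional bound for $J$, and with it $\|A(x)\|\le1$. After rescaling, $f$ and $\|A\|_*$ are at most $1/c_0<2.1$. The Lipschitz constant of $A$ in nuclear norm is at most $(3+\sqrt3)/(\sqrt2\,c_0)<7$. ∎

### Proof of Theorem 4.2

The inequality follows from Lemma 4.1 and Taylor's theorem, since $c_0/2=1/\sqrt{2\pi e}$.

For sharpness, take $m=1$ and $\phi\equiv M$. Let the state record the time and the sum of past actions. Let $r_t=R$ if $|a_1+\dots+a_t|\le\sigma\sqrt t$, and $r_t=0$ otherwise. With $Z$ standard normal,
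$$J(\theta)=R\sum_{t\ge1}\gamma^{t-1}\,\mathbb P\big(|Z+\sqrt t\,M\theta/\sigma|\le1\big). \tag{10}$$
This function is even, has $J'(\theta)<0$ for $\theta>0$, and has $J''(0)=-L$. Any smaller constant is therefore violated for small $\theta\ne0$ and small $\alpha>0$. ∎

### Proof of Theorem 4.3

Parts 2 and 3 follow from Lemma 4.1 and Section 3. We prove part 1 in rescaled units, with $\phi\equiv M$.

For the MDP in (10), $f'(0)=0$ and $f''(0)=-1$. By (2), $f'(-d)\ge d/2$ for $0\le d\le1/7$. Every $g\in(0,1/14]$ therefore equals $f'(-d)$ for some $0<d\le2g$. From that point, a step size $h>4$ lands farther than $d$ from the maximum and decreases $f$.

Shifting all actions by a constant moves the maximum to any location. The rule must consequently choose $h\le4$ at every point, whenever the gradient lies in $(0,1/14]$.

Now take a single state with reward $R\,\Phi(a/\varsigma)$, where $\Phi$ is the standard normal distribution function. Then
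$$f(x)=\Phi(x/w)/c_0,\qquad w=\sqrt{(1+\varsigma^2/\sigma^2)/(1-\gamma)}.$$
The condition on $\epsilon$ lets us choose $\varsigma$ so that $w=1/(2\eta)$. On $[0,w)$ we then have $\eta<f'\le\sqrt e\,\eta\le1/14$.

Starting from $0$, the rule must cross this interval with moves of length at most $4\sqrt e\,\eta$. This takes at least $\eta^{-2}/(8\sqrt e)\ge\eta^{-2}/14$ updates. ∎

## C Approximate Framework

### Proof of Theorem 5.1

By Minkowski's inequality and $\mathbb E\|S\|^2\le v$, the estimate from one trajectory has root mean square norm at most
$$\frac{RM}{\sigma}\sum_{t\ge1}\gamma^{t-1}\sqrt t\le2.1\,\Gamma.$$
Cauchy–Schwarz applied to the terms $t>H$ bounds its bias by $2.1\,\Gamma\gamma^{H/2}\le\Gamma\eta^2/8$.

Conditionally on the past, Chebyshev's inequality shows that the average deviates from its mean by more than $\Gamma\eta^2/8$ with probability at most $283/(N\eta^4)\le\delta/(K+1)$. With probability at least $1-\delta$, all rescaled estimates among the first $K+1$ therefore have error at most $\zeta=\eta^2/4$.

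On this event, let $g_k$ denote the rescaled estimates in the proofs of Lemma 3.3 and Theorem 3.4. By (2),
$$\|g_{k+1}-(I-h_kA_k)g_k\|\le\kappa h_k^2G+2\zeta\le2\kappa h_k^2G.$$
Thus (5) still holds. Lemma 3.3 and the argument on the order of the epochs use the gradients only through (5), so both remain valid.

In (3) and (4), the linear term loses at most $h_k\zeta\|g_k\|\le\frac14h_k\|g_k\|^2$. Each update therefore gains at least $\frac14h_k\|g_k\|^2$. This doubles the bound on the number of full epochs, so the rule stops within $K$ updates. At that point the true rescaled gradient has norm at most $\eta+\zeta\le\frac54\eta$. ∎
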